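# On the Order of Convexity of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradient flow, positive curvature in the direction of the gradient means that the training curve is convex. For a linear model with the square loss, much more is true: all derivatives of the curve alternate in sign. We determine how many of them alternate for a wide network.

For deep linear networks of width $n$ and input dimension $n_0$, with generic labels, the answer is $\Theta(\log(n/n_0))$. For one sample it is $\log_{9/8}(n/n_0)$ plus an explicit constant. For generic data without large spectral gaps it is $\kappa\log(n/n_0)+O(1)$, where $\kappa$ is explicit, does not depend on the depth or the labels, and lies between $8.49$ and $13.87$. For a shallow tanh network on one sample it is $\log_2 n+O(1)$. We also show that no fixed kernel, even one chosen after training, reproduces the linear network's training curve with error $o(n_0/n)$.

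## 1 Introduction

Littwin and Wolf (2020) observed that wide networks rarely meet negative curvature in the direction of their gradient. They attributed this to the Gauss-Newton part $G$ of the Hessian $\mathcal H=G+H$ dominating along the trajectory. They supported this explanation with an analysis of deep linear networks at initialization.

We ask how far this convex behavior extends. Their inequality is the second in an infinite sequence. For a linear model, where $H=0$ and $G$ is constant, the training curve is a positive mixture of decaying exponentials. Such a curve is decreasing and convex, has a nonpositive third derivative, and so on. By the theorem of Bernstein (1929), these inequalities characterize the positive mixtures. The number of them that hold is therefore a measure of how well a network mimics a convex quadratic problem, and it depends only on the shape of the training curve.

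We prove matching upper and lower bounds on this number, in the deep linear model of Littwin and Wolf. Their inequality extends to batches, to the whole trajectory, and to logarithmically many derivatives, and it extends no further. For a large class of datasets, we locate the first inequality that fails to within two consecutive integers.

### 1.1 Terminology

Given samples $(x_s,z_s)_{s=1}^N$ and a network $y(x,W)$, let

$$\mathcal L(W)=\frac1{2N}\sum_{s=1}^N\big(y(x_s,W)-z_s\big)^2 .$$

We train by gradient flow, $\dot W_t=-g_t$ with $g_t=\nabla\mathcal L(W_t)$, and write $\mathcal L(t)=\mathcal L(W_t)$. Then

$$\mathcal L'(t)=-\|g_t\|^2,\qquad \mathcal L''(t)=2\,g_t^\top\mathcal H_t\,g_t .$$

The **order of convexity** of a training run is

$$k^*=\sup\big\{k:\ (-1)^j\mathcal L^{(j)}(t)\ge0\ \text{ for all } t\ge0 \text{ and } 1\le j\le k\big\}.$$

Thus $k^*\ge2$ says that the curvature along the gradient is never negative.

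A **kernel curve** is a function $t\mapsto\int e^{-\mu t}d\pi(\mu)$, where $\pi$ is a finite positive measure on $[0,\infty)$. Least squares with any fixed kernel, on any data, produces a kernel curve, and has $k^*=\infty$.

## 2 Observations

We begin with a calculation that explains the constant $9/8$. It is motivation only.

Suppose that a scalar output moves from $0$ to the label $1$, while its tangent kernel grows by a small fraction $\Delta$:

$$\dot y=(1+\Delta y^2)(1-y).$$

To first order in $\Delta$,

$$(1-y)^2\approx(1+3\Delta-2\Delta t)\,e^{-2t}-4\Delta\, e^{-3t}+\Delta\, e^{-4t}.$$

The growth of the kernel has created a mode with *negative weight*, between two positive modes. Keeping the leading weight of each mode, the signed $k$-th derivative is proportional to

$$2^k-4\Delta\,3^ke^{-t}+\Delta\,4^ke^{-2t}.$$

This quadratic in $e^{-t}$ changes sign once $(9/8)^k>1/(4\Delta)$.

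At such orders, first-order perturbation theory is no longer valid. At $t=0$, the omitted term $\Delta^26^k$ is larger than all three retained terms. A proof must therefore control the signs of higher corrections, the interactions between samples, and the randomness of the weights.

## 3 Analysis

### 3.1 Overview

We consider the linear network $y(x)=W^L\cdots W^1x$ of fixed depth $L\ge3$, with input dimension $n_0$, hidden width $n$, and one output. The initial weights are independent centered Gaussians of variance $1/\text{fan-in}$. Put

$$m=n/n_0 .$$

The dataset is fixed, and its inputs are padded with zeros as $n_0$ grows. Let $\sigma_1\ge\dots\ge\sigma_d$ be the nonzero eigenvalues of $\frac1N\sum_sx_sx_s^\top$, and let $\lambda_i=\sigma_i/\sigma_1$. Let $\beta$ be the least-squares solution of minimum norm. We assume that $\beta$ has a nonzero component in each of the corresponding eigenspaces, which holds for almost every label vector.

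Limits are taken as $\min(n_0,m)\to\infty$, at arbitrary relative rates. "With high probability" means with probability tending to one. Constants may depend on the dataset and on $L$.

The proof writes $(-1)^k\mathcal L^{(k)}$, for $k$ of order $\log m$, as a finite sum of modes $c_\mu\mu^ke^{-\mu t}$ plus a negligible error. This relies on continuing the flow to complex times. We then find the signs of the important weights $c_\mu$, and determine when a negative mode first dominates its neighbors.

### 3.2 Main Results

Define

$$\nu=\min\{2\lambda_i+2\lambda_j:\ 2\lambda_i+2\lambda_j>3\}\in(3,4],\qquad 
\kappa=\left(\log\frac32-\frac{\log(\nu/3)}{\nu-3}\right)^{-1},$$

where $i=j$ is allowed. Since $\log(\nu/3)/(\nu-3)$ decreases in $\nu$,

$$8.490\ldots=\frac1{\log(9/8)}\ \le\ \kappa\ <\ \bar\kappa:=\frac1{\log(3/2)-1/3}=13.86\ldots$$

**Theorem 1.** *There are constants $c,C>0$ and $C_0$ such that the following hold with high probability.*

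*(a) $c\log m\le k^*\le C\log m$.*

*(b) If $\lambda_i+\lambda_j\ne3/2$ for all $i,j$, then $k^*\le\kappa\log m+C_0+o(1)$.*

*(c) If in addition $\lambda_i\le2\lambda_{i+1}$ for all $i<d$, then*

$$k^*=\big\lfloor\kappa\log m+C_0+o(1)\big\rfloor .$$

*(d) In particular, for one sample, or for whitened inputs (all $\lambda_i=1$),*

$$k^*=\left\lfloor\log_{9/8}\left(\frac{3(L-1)}{4L(L-2)\|\beta\|^2}\cdot\frac n{n_0}\right)+o(1)\right\rfloor .$$

Part (c) allows any condition number, since it restricts only consecutive eigenvalues. The ceiling $\bar\kappa$ cannot be lowered: two samples with $\lambda_2$ slightly above $1/2$ satisfy (c) and have $\kappa$ arbitrarily close to $\bar\kappa$.

The order is governed by the ratio $n/n_0$. Theorem 2 of Littwin and Wolf scales the input dimension and the widths together. At a large fixed ratio, this scaling leaves $k^*$ bounded, with probability close to one, however wide the network becomes.

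The negative mode also limits every description of training by a fixed kernel.

**Theorem 2.** *There are constants $c,C>0$ such that, with high probability,*

$$\frac cm\ \le\ \inf_{\psi}\ \sup_{t\ge0}|\mathcal L(t)-\psi(t)|\ \le\ \frac Cm,$$

*where the infimum is over all kernel curves.*

The upper bound is attained by the tangent kernel at initialization. Choosing the kernel and the data in hindsight therefore gains at most a constant factor.

The logarithmic law is not peculiar to linear networks. Consider

$$y(x)=n^{-1/2}\sum_{j=1}^nv_j\tanh(w_j^\top x),$$

with $n$ even. The first $n/2$ neurons have independent standard Gaussian weights. The others are copies of them with $v_j$ negated, so that the initial output vanishes (Chizat et al., 2019).

**Theorem 3.** *Train both layers of this network on one sample with a unit-norm input and a nonzero label. There is a constant $C_0'$ such that, with high probability as $n\to\infty$,*

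$$k^*=\lfloor\log_2n+C_0'+o(1)\rfloor .$$

Here each doubling of the width adds one alternating derivative.

## 4 Discussion

Wide networks are known to stay close to their linearization (Jacot et al., 2018; Du and Hu, 2019; Liu et al., 2020). Positive curvature along the trajectory is a routine consequence of such estimates when the kernel is well conditioned. The representation of the linearized loss as a mixture of exponentials also underlies the study of its scaling laws (Velikanov and Yarotsky, 2021). Barzilai et al. (2025) study when optimization curves are convex for convex objectives.

The closest work concerns corrections in the width. We use the neural tangent hierarchy of Huang and Yau (2020) and Dyer and Gur-Ari (2020), and formula (5) below is an instance of the first correction in the latter paper. Andreassen and Dyer (2020) argue that the loss differs from its linearization by $O(1/n)$. Chizat et al. (2022) describe the infinite-width limit of deep linear networks through products of random matrices like those in Lemma 1. We know of no earlier result on the signs of derivatives of growing order, or of a lower bound that holds against all kernel curves.

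Two further ideas are classical. Functions with finitely many alternating derivatives were studied by Williamson (1956). That the $k$-th derivative at time $k/\mu$ isolates the rate $\mu$ is the principle of Post-Widder inversion (Widder, 1941).

Our results concern gradient flow on the square loss, with fixed depth and data. When the spectral conditions of Theorem 1(c) fail, we determine $k^*$ only up to a constant factor. Deep nonlinear networks remain open.

## References

- Andreassen, A. and Dyer, E. Asymptotics of wide convolutional neural networks. arXiv:2008.08675, 2020.
- Barzilai, G., Shamir, O., and Zamani, M. Are convex optimization curves convex? arXiv preprint, 2025.
- Bernstein, S. Sur les fonctions absolument monotones. *Acta Math.* 52, 1929.
- Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.
- Chizat, L., Colombo, M., Fernández-Real, X., and Figalli, A. Infinite-width limit of deep linear neural networks. arXiv:2211.16980, 2022.
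- Du, S. and Hu, W. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019.
- Dyer, E. and Gur-Ari, G. Asymptotics of wide networks from Feynman diagrams. *ICLR*, 2020.
- Huang, J. and Yau, H.-T. Dynamics of deep neural networks and neural tangent hierarchy. *ICML*, 2020.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- Littwin, E. and Wolf, L. On the convex behavior of deep neural networks in relation to the layers' width. arXiv:2001.04878, 2020.
- Liu, C., Zhu, L., and Belkin, M. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.
- Redelmeier, C. E. I. Real second-order freeness and the asymptotic real second-order freeness of several real matrix models. *IMRN*, 2014.
- Velikanov, M. and Yarotsky, D. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507, 2021.
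- Widder, D. V. *The Laplace Transform*. Princeton University Press, 1941.
- Williamson, R. E. Multiply monotone functions and their Laplace transforms. *Duke Math. J.* 23, 1956.

## A Proof of Thm. 1

Write $\epsilon=m^{-1/2}$, $\ell=\log m$ and $\Lambda=\operatorname{diag}(\lambda_i)$. The notation $\tilde O$ hides a fixed power of $\ell$.

### A.1 The kernels at initialization

Choose orthonormal eigenvectors $e_i$ of the input covariance so that $b_i:=-\sqrt{\lambda_i}\,\beta^\top e_i>0$ for all $i$. Our assumption on $\beta$ makes this possible. Put

$$h_i=\epsilon W^1e_i,\qquad \varphi_i=W^L\cdots W^2h_i,\qquad r_i=\sqrt{\lambda_i}\,\varphi_i+\epsilon b_i .$$

All entries of $\theta=(h_1,\dots,h_d,W^2,\dots,W^L)$ are initially independent $N(0,1/n)$, and

$$\mathcal L-\min\mathcal L=\tfrac{\sigma_1}2R,\qquad R:=m\|r\|^2 .$$

Rescale time by the factor $\sigma_1m(L-1)$, which does not change $k^*$. The flow becomes

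$$\dot\theta=-\sum_ir_iV_i(\theta),\qquad V_i=\frac1{L-1}\big(\epsilon^2\nabla_hr_i,\ \nabla_{W^2}r_i,\dots,\nabla_{W^L}r_i\big). \tag{1}$$

Regard $V_i$ as a directional derivative. Define the kernel $K^{(\alpha)}$ of order $\alpha\ge2$ by

$$K_{i_1\dots i_\alpha}=V_{i_\alpha}\cdots V_{i_2}r_{i_1}.$$

The matrix $K^{(2)}$ is symmetric, and $\dot r=-K^{(2)}r$.

**Lemma 1.** *For any fixed finite set of orders $\alpha$, the following hold with high probability.*

- **(H1)** *$r(0)=\epsilon(b+o(1))$.*
- **(H2)** *For odd $\alpha$, $K^{(\alpha)}(\theta_0)=o(\epsilon)$. For even $\alpha$, $K^{(\alpha)}(\theta_0)=\bar K^{(\alpha)}+\tilde O(\epsilon)$, where $\bar K^{(\alpha)}$ is a constant tensor and $\bar K^{(2)}=\Lambda$.*
- **(H3)** *In a suitable norm, $V_i$ and $K^{(2)}$ are holomorphic on the complex unit ball around $\theta_0$. On this ball, $\|V_i\|$ and the Lipschitz constant of $K^{(2)}$ are $\tilde O(1)$.*

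*Moreover, all entries of the $\bar K^{(\alpha)}$ are nonnegative, and for some $A>0$ and $B\ge0$,*

$$\bar K_{ijpq}=\sqrt{\lambda_i\lambda_j\lambda_p\lambda_q}\,\big[A\,\delta_{ij}\delta_{pq}+B(\delta_{ip}\delta_{jq}+\delta_{iq}\delta_{jp})\big]. \tag{2}$$

*Proof.* Use the maximum of the operator norms of the blocks of $\theta$. With high probability $\|\theta_0\|\le3$. The fields and kernels are fixed sums of products of blocks. They are therefore bounded and Lipschitz on the unit ball, with constants independent of $n$. This gives (H3). It also shows that deleting the component $\epsilon^2\nabla_h$ from (1) changes each kernel by $O(\epsilon^2)$, so we delete it for the rest of this proof.

Call $v^\top Mv'$ a *chain* if $v,v'\in\{h_1,\dots,h_d,W^{L\top}\}$ and $M$ is a word in $W^2,\dots,W^{L-1}$ and their transposes. Each $\varphi_i$ is a chain. Differentiating a chain along $\nabla\varphi_i$ gives a sum of chains and of products of two chains. Each summand has coefficient one and contains one more occurrence of $h_i$.

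Hence $K_{i_1\dots i_\alpha}$ equals $(L-1)^{1-\alpha}\sqrt{\lambda_{i_1}\cdots\lambda_{i_\alpha}}$ times a sum of products of chains. In every product, each of the slots $h_{i_1},\dots,h_{i_\alpha}$ occurs once.

We use the standard genus expansion for real Gaussian matrices (Redelmeier, 2014). For a fixed word $M$, there is an integer $\tau(M)\ge0$ such that

$$\mathbb E\operatorname{tr}M/n=\tau(M)+O(1/n),\qquad \operatorname{Var}(\operatorname{tr}M)=O(1). \tag{3}$$

Conditioning on $M$, a chain equals $\tau(M)+O_P(n^{-1/2})$ if its two ends are the same vector, and $O_P(n^{-1/2})$ otherwise. Also $n^{-1/2}=\epsilon/\sqrt{n_0}=o(\epsilon)$.

This proves (H1). It also shows that each kernel is within $o(\epsilon)$ of a nonnegative combination of pairings of its indices. There are no pairings when $\alpha$ is odd. For $\alpha=4$, symmetry in $i,j$ gives the form (2).

Let $y_i^l=W^l\cdots W^2h_i$, with $y_i^1=h_i$. Then

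$$K_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{L-1}\sum_{l=2}^L\|W^L\cdots W^{l+1}\|^2\,\langle y_i^{l-1},y_j^{l-1}\rangle\ \longrightarrow\ \lambda_i\delta_{ij}.$$

In the term $l=L-1$, differentiate the two factors $W^L$ along $\nabla\varphi_p$ and $\nabla\varphi_q$. This produces $2\langle y_p^{L-1},y_q^{L-1}\rangle\langle y_i^{L-2},y_j^{L-2}\rangle\to2\delta_{pq}\delta_{ij}$. Hence $A>0$. ∎

We work on the event of Lemma 1 from now on.

### A.2 Derivatives of logarithmic order

Write $\omega_\mu=\mu^ke^{-\mu t}$. For $2<\mu\le4$, define

$$\bar c_\mu(b)=2\sum_{i,j,p,q}\frac{\bar K_{ijpq}\,b_ib_jb_pb_q}{\mu-2\lambda_i}\left[\frac{\mathbf 1\{\mu=\lambda_i+\lambda_j+\lambda_p+\lambda_q\}}{\lambda_q(\lambda_p+\lambda_q)}-\frac{\mathbf 1\{\mu=\lambda_i+\lambda_j+\lambda_p\}}{\lambda_p\lambda_q}\right].$$

**Lemma 2.** *Assume (H1)–(H3), fix $C_1\ge1$, and let $T$ be a sufficiently large constant. For large $m$ and all $0\le k\le C_1\ell$, we have $(-1)^kR^{(k)}(t)\ge0$ when $t\ge T\ell$. There is also an even constant $J\ge4$ such that, for $0\le t\le T\ell$,*

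$$(-1)^kR^{(k)}(t)=\sum_\mu c_\mu\,\omega_\mu+O(m^{-2}\omega_2). \tag{4}$$

*Here $\mu$ ranges over the sums of between $2$ and $J$ of the $\lambda_i$, with repetition. The weights $c_\mu=c_\mu(k,t)$ satisfy the following, uniformly in $k$ and $t$.*

- **(C1)** *If $\mu=2\lambda_i$ for some $i$, then $c_\mu\to\bar c_\mu:=\sum_{j:2\lambda_j=\mu}b_j^2>0$. For all other $\mu<2$, $c_\mu=\tilde O(m^{-1})$.*
- **(C2)** *If $\mu>2j$ for an integer $j\ge1$, then $c_\mu=\tilde O(m^{-j})$.*
- **(C3)** *If $2<\mu\le4$, then $mc_\mu\to\bar c_\mu:=\bar c_\mu(b)$. If also $\mu>3$, then $mc_\mu=\bar c_\mu(r(0)/\epsilon)+\tilde O(\epsilon)$.*
- **(C4)** *If all $\bar K^{(\alpha)}$ have nonnegative entries and $\bar K_{1111}>0$, then $m^jc_{2j+2}$ tends to a positive constant whenever $2j+2\le J$.*

*Proof.* Put $\zeta=r(0)$ and $E=K^{(2)}(\theta_0)-\Lambda$. For complex $\chi$ with $|\chi|\le m^{1/4}$, consider the system

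$$\dot\theta=-\sum_i\rho_iV_i(\theta),\qquad \dot\rho=-\big[\Lambda+\chi E+K^{(2)}(\theta)-K^{(2)}(\theta_0)\big]\rho,$$

started at $(\theta_0,\chi\zeta)$. At $\chi=1$ we have $\rho=r$. Put $Q=\rho^\top\rho$, without complex conjugation.

*Complex times.* While $\|\theta-\theta_0\|\le m^{-1/10}$, the bracket is $\Lambda+o(1)$. Integrate first along the real axis and then along a segment. For $t\ge0$ and complex $|\xi|\le\ell/16$, this gives

$$\|\rho(t)\|\le\|\chi\zeta\|e^{-\lambda_dt/2},\qquad \|\rho(t+\xi)\|\le e^{2|\xi|}\|\rho(t)\|\le m^{1/8}\|\rho(t)\|.$$

Since $\|\chi\zeta\|=O(m^{-1/4})$, the displacement of $\theta$ is $\tilde O(m^{-1/8})$. The restriction on $\theta$ is therefore never violated. Thus $Q(t+\xi)$ is holomorphic in $(\xi,\chi)$ and bounded by one. In Cauchy's estimate on this disc, $k$ derivatives cost a factor of at most

$$k!\,(16/\ell)^k\le m^{C_2},\qquad C_2=C_1\log(16C_1).$$

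*Late times.* Take $\chi=1$. On the disc around $t$, the matrix $K^{(2)}$ differs from its central value $K_t$ by $\tilde O(m^{1/8})\|r(t)\|$. Duhamel's formula gives

$$Q(t+\xi)=r(t)^\top e^{-2\xi K_t}r(t)+O(m\|r(t)\|^3).$$

The matrix $K_t$ is real and symmetric, with eigenvalues at least $\lambda_d/2$. Hence

$$(-1)^kQ^{(k)}(t)\ge\|r(t)\|^2\Big(\lambda_d^k-O\big(m^{1+C_2}e^{-\lambda_dt/2}\big)\Big).$$

This is nonnegative for $t\ge T\ell$, once $T$ is large.

*Truncation.* At $\chi=1$, the Taylor polynomial of $Q$ in $\chi$ of degree $J$ has error $O(m^{-J/4})$ on the disc. The resulting error in $R^{(k)}$ is $O(m^{1+C_2-J/4})$. Since $\omega_2\ge m^{-2T}$, a sufficiently large $J$ gives the error term in (4).

*Form of the Taylor coefficients.* With the kernels on the right evaluated at $\theta_0$, the following identity holds order by order in $\chi$:

$$K_{ij}(\theta(t))-K_{ij}(\theta_0)=-\sum_pK_{ijp}\int_0^t\rho_p+\sum_{p,q}K_{ijpq}\int_0^t\rho_p(t')\int_0^{t'}\rho_q-\cdots .$$

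Insert this into Duhamel's formula for $\rho$. By induction, each Taylor coefficient of $\rho$ is a finite sum of terms $P(t)e^{-\mu t}$ times a monomial. Here $P$ is a polynomial that depends only on $\Lambda$, and the monomial consists of

- $a\ge1$ entries of $\zeta$, where we call $a$ the *degree*;
- some entries of $E$;
- kernel entries of orders $\alpha_1,\alpha_2,\ldots\ge3$ with $\sum_i(\alpha_i-2)=a-1$.

The rate $\mu$ is a sum of between $1$ and $a$ eigenvalues.

Consequently, a term of $Q$ of degree $a$ has $\sum_i(\alpha_i-2)=a-2$, and its rate is a sum of between $2$ and $a$ eigenvalues. In particular, its rate is at most $a$, and for odd $a$ it contains a kernel of odd order. Furthermore,

$$(-\partial_t)^k\big[P(t)e^{-\mu t}\big]=\omega_\mu\,(1-\partial_t/\mu)^kP(t),$$

and the last factor is $\tilde O(1)$. Collecting the terms of $mQ$ by rate defines $c_\mu$. A term of degree $a$ contributes $\tilde O(m\epsilon^a)$, with a further factor $\epsilon$ for each entry of $E$ and each odd kernel.

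*Proof of (C1) and (C2).* The terms of degree two come from expanding $\zeta^\top e^{-2t(\Lambda+\chi E)}\zeta$, which produces only the rates $2\lambda_i$. All terms of higher degree contribute $\tilde O(m^{-1})$. This gives (C1). A rate above $2j$ requires degree at least $2j+1$, so its weight is $\tilde O(m\epsilon^{2j+2})$. This gives (C2).

*Proof of (C3).* Up to $\tilde O(m^{-3/2})$, only two parts of $Q$ contribute to rates above $2$. They are the parts without $E$ that contain a single $K^{(3)}$ or a single $K^{(4)}$. The first is

$$2\sum_{i,j,p} K_{ijp}\zeta_i\zeta_j\zeta_p\,e^{-2\lambda_it}\int_0^te^{(\lambda_i-\lambda_j)t'}\,\frac{1-e^{-\lambda_pt'}}{\lambda_p}\,dt'.$$

Its rates are at most $3$, and powers of $t$ occur only at the rates $2\lambda_i\le2$. By (H2), it contributes $o(1/m)$ to the weights in question. The second part is

$$-2\sum_{i,j,p,q} K_{ijpq}\zeta_i\zeta_j\zeta_p\zeta_q\,e^{-2\lambda_it}\int_0^te^{(\lambda_i-\lambda_j)t'}I_{pq}(t')\,dt', \tag{5}$$

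where

$$I_{pq}(t)=\frac1{\lambda_p(\lambda_p+\lambda_q)}-\frac{e^{-\lambda_pt}}{\lambda_p\lambda_q}+\frac{e^{-(\lambda_p+\lambda_q)t}}{\lambda_q(\lambda_p+\lambda_q)}.$$

Now (C3) follows from the identity

$$e^{-2\lambda_it}\int_0^te^{(2\lambda_i-\mu)t'}dt'=\frac{e^{-2\lambda_it}-e^{-\mu t}}{\mu-2\lambda_i}.$$

*Proof of (C4).* Let $\rho^{[a]}e^{-at}$ be the part of $\rho$ that has degree $a$, contains no $E$, and has the largest possible rate $a$. Thus $\rho_i^{[1]}=\zeta_i\mathbf 1\{\lambda_i=1\}$. These maximal parts arise only from other maximal parts, on which $-\int_0^t$ acts as division by the rate.

Hence, for $a\ge2$, the quantity $(a-\lambda_i)\rho_i^{[a]}$ is a polynomial with nonnegative coefficients in the kernels and the earlier $\rho^{[a']}$. No power of $t$ appears, since $a>\lambda_i$. The limits $\bar\rho^{[a]}=\lim\epsilon^{-a}\rho^{[a]}$ therefore exist and are nonnegative. For $a\ge3$ they satisfy

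$$(a-1)\bar\rho_1^{[a]}\ge\tfrac12\bar K_{1111}b_1^2\,\bar\rho_1^{[a-2]}.$$

So $\bar\rho_1^{[a]}>0$ for odd $a$. All other contributions to the rate $2j+2$ carry a further factor $\tilde O(\epsilon)$. Thus $\lim m^jc_{2j+2}\ge b_1\bar\rho_1^{[2j+1]}>0$. ∎

For the linear network, (2) gives the following **sign rule** on $(2,4]$. The sum defining $\bar c_\mu$ has positive terms exactly when $\mu$ has the form $2\lambda_i+2\lambda_j$. It has negative terms exactly when $\mu$ has the form $2\lambda_i+\lambda_j$. By (C3), a rate in $(3,4)$ that is not of the first form has $c_\mu=\tilde O(m^{-3/2})$.

### A.3 Comparing modes

For $\gamma\ge1$ and $u\in[0,1]$, put

$$D_\gamma(u)=\log(1+u(\gamma-1))-u\log\gamma .$$

If $\mu=(1-u)\mu_0+u\mu_1$ and $\gamma=\mu_1/\mu_0$, then at every time,

$$\omega_\mu=\omega_{\mu_0}^{1-u}\,\omega_{\mu_1}^{u}\,e^{kD_\gamma(u)}. \tag{6}$$

Suppose that $c_{\mu_0}$ and $c_{\mu_1}$ are positive, of orders $m^{-s_0}$ and $m^{-s_1}$, and that $c_\mu=\tilde O(m^{-s})$. Then $c_\mu\omega_\mu=o(c_{\mu_0}\omega_{\mu_0}+c_{\mu_1}\omega_{\mu_1})$, uniformly in $k\le\varkappa\ell$ and $t\le T\ell$, provided that

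$$\varkappa D_\gamma(u)<s-(1-u)s_0-us_1. \tag{7}$$

We then say that $\mu$ is *hidden* by $\mu_0$ and $\mu_1$.

### A.4 Part (a)

For the lower bound, take $\varkappa>0$ small and $k\le\varkappa\ell$. By (C1) and (7), each rate below $2$ that is not of the form $2\lambda_i$ is hidden by its two neighbors of that form. If $2j<\mu\le2j+2$ with $j\ge1$, then (C2) gives

$$|c_\mu|\,\omega_\mu/\omega_2=\tilde O\big(m^{-j}(j+1)^k\big). \tag{8}$$

This tends to zero when $\varkappa\log2<1$. Hence (4) is positive, and $k^*\ge\lfloor\varkappa\ell\rfloor$.

For the upper bound, let $\Gamma$ be the additive group generated by the $\lambda_i$. It is a nonzero free abelian group of finite rank, so $\Gamma\ne2\Gamma$. Some $\lambda_j$ therefore lies outside $2\Gamma$. The rate

$$\mu_*=2\lambda_1+\lambda_j\in(2,3]$$

also lies outside $2\Gamma$, so it is not of the form $2\lambda_p+2\lambda_q$. By the sign rule, $\bar c_{\mu_*}<0$.

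Take $k=\lceil\varkappa\ell\rceil$ and $t=k/\mu_*$. The function $\mu\mapsto\log\mu-\mu/\mu_*$ has a strict maximum at $\mu_*$. By (C2), every other mode with rate above $2$ is negligible compared with $\omega_{\mu_*}/m$. For a large constant $\varkappa$, so is every mode with rate at most $2$. Then (4) is negative, and $k^*<k$.

### A.5 Parts (b) and (c)

By the hypothesis and the sign rule, $\bar c_3<0<\bar c_\nu$. Let $u_*=1/(\nu-2)$, so that $3=2(1-u_*)+\nu u_*$. The definition of $\kappa$ says that

$$D_{\nu/2}(u_*)=(1-u_*)/\kappa .$$

By (6) and the weighted AM-GM inequality,

$$\frac{|\bar c_3|\,\omega_3/m}{\bar c_2\omega_2+\bar c_\nu\omega_\nu/m}\le\exp\left(\frac{1-u_*}{\kappa}\,(k-\kappa\ell-C_0)\right), \tag{9}$$

where $C_0$ is defined by

$$e^{-(1-u_*)C_0/\kappa}=|\bar c_3|\left(\frac{1-u_*}{\bar c_2}\right)^{1-u_*}\left(\frac{u_*}{\bar c_\nu}\right)^{u_*}.$$

Equality holds at the time $t_k$ at which $u_*\bar c_2\omega_2=(1-u_*)\bar c_\nu\omega_\nu/m$. Fix $\delta>0$.

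**Upper bound.** Let $k=\lceil\kappa\ell+C_0+\delta\rceil$ and $t=t_k$. Then $t=\tau\ell+O(1)$, where $\tau=\kappa\log(\nu/3)/(\nu-3)>0$. Thus $\omega_\mu\asymp m^{\Psi(\mu)}$, where $\Psi(\mu)=\kappa\log\mu-\tau\mu$ is strictly concave and

$$\Psi(3)=\Psi(\nu)=\Psi(2)+1 .$$

By the equality in (9), the modes $2$, $3$ and $\nu$ sum to at most $-c\,\omega_2$ for some $c>0$. Every other mode is $o(\omega_2)$:

- If $\mu<2$, then $\Psi(\mu)<\Psi(2)$ and $c_\mu=O(1)$.
- If $2<\mu<3$ or $\mu>\nu$, then $\Psi(\mu)<\Psi(2)+1$ and $c_\mu=\tilde O(m^{-1})$.
- If $3<\mu<\nu$, then $c_\mu=\tilde O(m^{-3/2})$ by the minimality of $\nu$. On this interval $|\Psi''|\le\kappa/9$, so $\Psi(\mu)\le\Psi(3)+\kappa/72<\Psi(2)+3/2$.

Hence $k^*<\kappa\ell+C_0+\delta$, which proves (b).

**Lower bound.** Let $k\le\kappa\ell+C_0-\delta$, and take $\varkappa\in(\kappa,\bar\kappa)$ close to $\kappa$. Call a rate an *anchor* if it is an even integer, or equals some $2\lambda_i$, or equals some $2\lambda_i+2\lambda_j>3$. Anchors have positive weights, by (C1), (C4) and the sign rule. We check that every other rate, except $3$, is hidden by two anchors.

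1. **$\mu<2$.** Use the neighboring anchors, whose ratio $\gamma$ is at most $2$. By concavity of the logarithm, $\max D_\gamma\le\max D_2=\log2-1-\log\log2<0.06$. The left side of (7) is below $0.84$, and the right side is $1$.

2. **$2<\mu<3$.** Use the anchors $2$ and $\nu$. The right side of (7) is $1-u$, where $u<u_*$. The function $D_{\nu/2}$ is strictly concave and vanishes at $1$. So $D_{\nu/2}(u)/(1-u)$ is strictly increasing, and is less than $1/\kappa$ here. Since there are finitely many rates, (7) holds for $\varkappa$ close enough to $\kappa$.

3. **$3<\mu<4$.** Use the anchors $2$ and $4$. The right side of (7) is $3/2-u$. The function $14D_2(u)+u$ is largest at $1+u=14/(14\log2-1)$, where it is less than $1.37$. So (7) holds.

4. **$2j<\mu<2j+2$ with $j\ge2$.** Use the anchors $2j$ and $2j+2$, so that $\gamma\le3/2$. The right side of (7) is $1-u$. The tangent line at $u=1$ gives
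$$D_\gamma(u)\le(1-u)(\log\gamma-1+1/\gamma)\le(1-u)/\bar\kappa .$$

The hidden modes and the error in (4) are thus $o(1)$ times the sum of the anchor modes. By (9), the mode $3$ has absolute value at most a fixed fraction, less than one, of that sum. So (4) is positive. Together with the statement of Lemma 2 for late times, this gives $k^*\ge\lfloor\kappa\ell+C_0-\delta\rfloor$. Since $\delta$ was arbitrary, (c) follows.

### A.6 Part (d)

Here $\nu=4$, $u_*=1/2$ and $\|b\|=\|\beta\|$. With $S=A+2B=\bar K_{1111}$,

$$\bar c_2=\|b\|^2,\qquad \bar c_3=-2S\|b\|^4,\qquad \bar c_4=\tfrac12S\|b\|^4 .$$

Hence $\kappa\ell+C_0=\log_{9/8}\big(m/(2S\|\beta\|^2)\big)$. It remains to compute $S$.

Let $L'=L-1$, and let $\varphi=W^L\cdots W^2h$ for a unit vector $h$. Let $U=\nabla\varphi\cdot\nabla$, with gradients in $W^2,\dots,W^L$. By homogeneity in $h$ and uniform integrability, $S=L'^{-3}\lim\mathbb E[U^3\varphi]$.

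The polynomial $\varphi$ is harmonic and homogeneous of degree $L'$. Gaussian integration by parts therefore gives $\mathbb E[UF]=nL'\,\mathbb E[\varphi F]$ for every polynomial $F$. Apply this to $F=U^2\varphi$, $F=\varphi\,U\varphi$ and $F=\varphi^3$ to obtain

$$\mathbb E[U^3\varphi]=nL'\left(\tfrac13n^2L'^2\,\mathbb E\varphi^4-\mathbb E\|\nabla\varphi\|^4\right).$$

Each Gaussian layer with $n$ outputs multiplies the fourth moment of a norm by $1+2/n$. Hence $\mathbb E\varphi^4=3n^{-2}(1+2/n)^{L'-1}$. Likewise,

$$\mathbb E\,\|\nabla_{W^l}\varphi\|^2\|\nabla_{W^{l'}}\varphi\|^2=(1+2/n)^{L'-1-|l-l'|}\big(1+O(n^{-2})\big).$$

Indeed, for $l<l'$, integrating out $W^l$ and $W^{l'}$ leaves the fourth moments of the two outer segments, times $(\operatorname{tr}M^\top M/n)^2$, where $M$ is the product of the layers between them. By (3), the last factor has mean $1+O(n^{-2})$. It follows that

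$$\mathbb E[U^3\varphi]\to2L'\sum_{l,l'}|l-l'|=\tfrac23L'^2(L'^2-1),\qquad S=\frac{2L(L-2)}{3(L-1)} .$$

This proves (d). ∎

## B Proof of Thm. 2

The class of kernel curves is invariant under rescaling of time, so we use the time of (1). Let

$$R_0(t)=m\,r(0)^\top e^{-2tK^{(2)}(\theta_0)}r(0),$$

which is a kernel curve.

**Upper bound.** We have $\int_0^\infty\|r\|\,dt=O(\epsilon)$, and $K^{(4)}=O(1)$ along the flow. By (H2), $K^{(3)}$ remains $O(\epsilon)$, and so $K^{(2)}$ moves by $O(\epsilon^2)$. Duhamel's formula gives

$$r(t)=e^{-tK^{(2)}(\theta_0)}r(0)+O(\epsilon^3)$$

uniformly in $t$. Hence $\sup_t|R-R_0|=O(1/m)$.

**Lower bound.** The proof of Lemma 2 shows that, for bounded $t$,

$$R(t)=R_0(t)+m^{-1}\big(R_1(t)+o(1)\big),$$

where $R_1$ is (5) with $\bar K^{(4)}$ and $b$ in place of $K^{(4)}$ and $\zeta$. The function $R_1$ is a finite sum of exponentials, whose coefficients are at most linear in $t$. At the rate $\mu_*$ of Section A.4, its coefficient is the constant $\bar c_{\mu_*}<0$.

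Let $Z$ consist of $0$, the numbers $2\lambda_i$, and the rates of $R_1$ other than $\mu_*$. Define a polynomial and a linear functional by

$$P(x)=\prod_{\mu\in Z}(x-e^{-\mu})^4=\sum_jp_jx^j,\qquad \mathcal T\psi=\sum_jp_j\,\psi(j).$$

For every kernel curve, $\mathcal T\psi=\int P(e^{-\mu})\,d\pi(\mu)\ge0$.

On the other hand, $\mathcal T$ annihilates $e^{-\mu t}$ and $te^{-\mu t}$ for each $\mu\in Z$. In particular, it annihilates the constant $\min\mathcal L$. The eigenvalues of $K^{(2)}(\theta_0)$ are within $\tilde O(\epsilon)$ of the $\lambda_i$, so $\mathcal TR_0=\tilde O(\epsilon^4)$. Therefore

$$\mathcal T\mathcal L=\frac{\sigma_1}{2m}\big(\bar c_{\mu_*}P(e^{-\mu_*})+o(1)\big)\le-\frac{c'}m$$

for some $c'>0$. Every kernel curve thus satisfies $\sup_t|\mathcal L-\psi|\ge c'/(m\sum_j|p_j|)$. ∎

## C Proof of Thm. 3

By symmetry, we may assume that the label $z$ is negative. Write $w_j$ for the scalar $w_j^\top x$, and put $m=n$, $r=\epsilon(y-z)$ and $b=-z$. Let $\Phi(v,w)=v\tanh w$ and $U=\nabla\Phi\cdot\nabla$.

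Each neuron moves with velocity $-r\nabla\Phi$. Rescale time by $k_2=\mathbb E[U\Phi]>0$. The flow then has the form $\dot\theta=-rV(\theta)$, with $d=1$, $\lambda_1=1$ and

$$K^{(\alpha)}=\frac{k_2^{1-\alpha}}n\sum_j(U^{\alpha-1}\Phi)(v_j,w_j).$$

Condition (H1) holds because the initial output is zero. For odd $\alpha$, the function $U^{\alpha-1}\Phi$ is odd in $v$, so the paired neurons cancel. For even $\alpha$, Chebyshev's inequality gives (H2). Condition (H3) holds in the maximum norm, because $\max_j|v_j|\le\ell$ with high probability, and $\tanh$ and each of its derivatives are bounded on $|\operatorname{Im}w|\le1$. So Lemma 2 applies.

We claim that $\bar K^{(4)}<0$. With $\sigma=\tanh$, direct differentiation gives

$$U^3\Phi=4\sigma^2\sigma'^2+v^2\big(14\sigma\sigma'^2\sigma''+4\sigma'^4\big)+v^4\big(4\sigma'^2\sigma''^2+2\sigma'^3\sigma'''\big).$$

Average over $v$, and write $q=\sigma'(w)$. The result is

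$$F(w)=4q^2\,(1-8q+26q^2-21q^3).$$

The cubic has discriminant $-3331$, so it has one real root. It equals $1$ at $q=0$ and $-2$ at $q=1$. Hence there is $w_0>0$ such that $F<0$ for $|w|<w_0$ and $F>0$ for $|w|>w_0$. The Gaussian density $\phi$ decreases in $|w|$, so

$$\int F\phi\ \le\ \phi(w_0)\int F=\phi(w_0)\left(4\cdot\tfrac43-32\cdot\tfrac{16}{15}+104\cdot\tfrac{32}{35}-84\cdot\tfrac{256}{315}\right)=-\tfrac{208}{105}\,\phi(w_0).$$

This proves the claim, and so $\bar c_4=\bar K^{(4)}b^4/2<0$.

Let $k\le\log_2n+O(1)$. The mode $3$ is $O((3/2)^k/n)\,\omega_2=o(\omega_2)$. By (8), the modes with rates at least $5$ are also $o(\omega_2)$, since $\log_2(j+1)<j$ for $j\ge2$. Thus, uniformly for $t\le T\ell$,

$$(-1)^kR^{(k)}(t)=\omega_2\left(b^2-|\bar c_4|\,\frac{2^k}{n}\,e^{-2t}+o(1)\right).$$

Put $C_0'=\log_2(b^2/|\bar c_4|)$ and fix $\delta>0$. The expression is positive at all these times if $k\le\log_2n+C_0'-\delta$, and Lemma 2 covers later times. It is negative at $t=0$ if $k=\lceil\log_2n+C_0'+\delta\rceil$. ∎
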